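\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Comp}{Comp}
\allowdisplaybreaks

\title{Optimal Goldstein--KKT Complexity\\ for Lipschitz Programs with Stochastic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
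We study \emph{Lipschitz programs}: constrained problems whose objective and constraints need not be smooth, convex, or even weakly convex. \citet{GJ} gave the first finite-time method for computing Goldstein--KKT points of such programs. It needs \emph{exact} values and gradients, covers only \emph{inequalities}, and is tuned with the constant $\rho$ of a constraint qualification. We give a primal-dual algorithm that uses only \emph{stochastic} values and gradients and handles both equalities and inequalities. It reaches residual $\eps$ at radius $\delta$, with violation $\cO(\delta/\rho)$, after $\cO(\rho^{-2}\delta^{-1}\eps^{-3})$ gradient queries in expectation. From a feasible start, it needs no knowledge of $\rho$. We also prove a matching lower bound. The analysis transfers an idea from online learning in constrained Markov decision processes: if the primal learner has small regret on every interval, the Lagrange multipliers bound themselves.
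\end{abstract}

\section{Introduction}

Many learning tasks ask for a model that minimizes a loss while meeting further requirements. A classifier may have to keep its error on one class below a threshold, or give the same average score to two groups. When the model is a network with ReLU activations, the loss and the requirements are Lipschitz functions with no bound on their curvature. They are also expectations, so they can only be sampled.

Without constraints, the complexity of such problems is well understood. Points close to a stationary point cannot be found efficiently in high dimension \citep{KS}. One can instead find a \emph{Goldstein stationary point}, where a convex combination of gradients taken within distance $\delta$ has norm at most $\eps$ \citep{Zhang}. The optimal number of stochastic gradients is $\Theta(\delta^{-1}\eps^{-3})$ \citep{CMO}.

\citet{GJ} extended this notion to Lipschitz inequality constraints. They obtained Goldstein--KKT points with $\widetilde\cO(\rho^{-3}\delta^{-1}\eps^{-3})$ exact queries, where $\rho$ quantifies a constraint qualification, and they left stochastic oracles outside the scope of their work. Their method keeps every iterate feasible and compares exact function values at each query, so it does not apply to sampled constraints. It also does not treat equalities. To our knowledge, no finite-time guarantee of this kind is known when the constraints are both stochastic and merely Lipschitz.

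\subsection{Original Contributions}

We determine the complexity of this problem. Let $G$ bound the gradients, let $\Delta$ bound the initial gap, and put $\Lambda=G/\rho$. Our algorithm finds a Goldstein--KKT point with
\[
\cO\!\left(\frac{\Lambda^2G^2\Delta}{\delta\eps^3}\right)
\]
stochastic gradients in expectation (Theorem~\ref{thm:main}). The bound has no logarithmic factors and no dependence on the dimension, and it needs only second moments of the noise. Equality constraints and infeasible starting points are allowed. Theorem~\ref{thm:lower} gives a lower bound that matches in all five parameters, over a range stated there. We also obtain exact feasibility for inequalities at the same gradient cost (Theorem~\ref{thm:feas}), and Goldstein stationarity of the Lagrangian itself at a higher cost (Theorem~\ref{thm:lag}).

The main idea comes from \citet{Stradi}, who study online learning in constrained Markov decision processes. They show that primal and dual learners with \emph{no interval regret} keep the multipliers bounded without knowing the Slater margin. On an interval where the multipliers are large, the primal learner must compete with a strictly feasible policy, and this pushes the multipliers down.

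A nonconvex program offers no such global comparator. We therefore let the primal learner choose \emph{directions}, and on each interval we compare it with a local direction that reduces the violation. We then divide both its learning rate and its step length by the squared size of the multipliers. As a result, the multipliers do not appear in the regret and determine only the number of queries. The bound on the multipliers thus becomes the complexity bound.

\subsection{Related Works}

The Goldstein subdifferential is due to \citet{Goldstein}. Learning directions online, with gradients sampled at a random point of each step, is the online-to-nonconvex conversion of \citet{CMO}. It was recently extended to closed convex feasible sets \citep{BK} and to composite objectives \citep{LTY}. \citet{DY} study deterministic algorithms for constrained Goldstein stationarity. For nonsmooth nonconvex constraints, \citet{Xiao} prove asymptotic convergence of stochastic Lagrangian methods.

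Known rates for stochastic nonconvex constraints assume a bound on curvature. For weakly convex functions they include $\cO(\eps^{-6})$ \citep{Ma,Boob,LiuXu} and $\widetilde\cO(\eps^{-5})$ \citep{Chen}. For smooth equalities, \citet{Cui} obtain $\cO(\eps^{-3})$ using variance reduction and Lipschitz Hessians. These analyses do not apply to general Lipschitz functions.

The use of interval regret to bound multipliers goes back to \citet{CCK}. \citet{Stradi} combine it with a learning rate that adapts to the multipliers. Our proof expresses the argument as a multi-step drift inequality, in the manner of \citet{YNW}. The linearized estimate of the constraint values is from \citet{Rus}, and our lower bound uses the probabilistic zero-chain technique of \citet{Arj}.

\section{Problem Setting}

Norms are Euclidean for vectors and Frobenius for matrices. We write $B(x,\delta)$ for the closed ball, $\Pi$ for Euclidean projection, and $C$ for an absolute constant that may change between occurrences.

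\subsection{Lipschitz Programs}

Let $\mathcal I$ and $\mathcal J$ partition $\{1,\dots,m\}$. We consider
\begin{equation}\label{eq:P}
\min_{x\in\R^d} f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i\in\mathcal I),\qquad g_i(x)=0\ \ (i\in\mathcal J).
\end{equation}
The objective is bounded below. Writing $g_0=f$, each $g_i$ is $G_i$-Lipschitz, with $\sum_{i=0}^mG_i^2\le G^2$. We put $g=(g_1,\dots,g_m)$ and $\cC=(-\infty,0]^{\mathcal I}\times\{0\}^{\mathcal J}$. The \emph{violation} of $x$ is $V(x)=\dist(g(x),\cC)$.

The algorithm has two kinds of queries, each answered with fresh randomness.
\begin{itemize}
\item A \emph{gradient query} at $x$ returns $A\in\R^{(m+1)\times d}$ with $\E\|A\|^2\le G^2$. For almost every $x$, the rows of $\E A$ are $\nabla g_0(x),\dots,\nabla g_m(x)$.
\item A \emph{value query} at $x$ returns $\widehat g$ with $\E\widehat g=g(x)$ and $\E\|\widehat g-g(x)\|^2\le\sigma^2$.
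\end{itemize}
The constants $G_i$, $G$ and $\sigma$ are known.

\subsection{Goldstein--KKT Points}

Let $\partial\varphi$ be the Clarke subdifferential of a Lipschitz function $\varphi$. Its Goldstein subdifferential is the compact convex set $\partial_\delta\varphi(x)=\operatorname{conv}\bigcup_{w\in B(x,\delta)}\partial\varphi(w)$. We use the measures of \citet{GJ}, with one signed multiplier for each equality.

\begin{definition}
For $\lambda\in\R^m$ with $\lambda_i\ge0$ for all $i\in\mathcal I$, let
\[
\Res_\delta(x,\lambda)=\dist\Big(0,\ \partial_\delta f(x)+\sum_{i=1}^m\lambda_i\partial_\delta g_i(x)\Big),\qquad
\Comp_\delta(x,\lambda)=\sum_{i\in\mathcal I}\lambda_i\max_{w\in B(x,\delta)}|g_i(w)|.
\]
\end{definition}

The goal is to make $\Res_\delta$, $V$ and $\Comp_\delta$ small. Simply splitting an equality into two inequalities would weaken this goal. For example, suppose that $f(x)=x_2$ and $g(x)=x_1+|x_2|$ near the origin. The split problem has zero residual at the origin, since $(0,1)+\frac12(1,-1)-\frac12(1,1)=0$. Yet $f$ decreases along the curve $g=0$, and the residual with one signed multiplier is at least $1/\sqrt2$.

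\subsection{Feasibility}

The following parameter takes the place of the Slater margin. For infeasible $x$, let $u(x)=(g(x)-\Pi_\cC g(x))/V(x)$ be the direction of the violation.

\begin{condition}\label{cond:cq}
There are $\rho\in(0,G]$, $R>0$ and $\bar V\in(0,\infty]$ such that, whenever $0<V(x)\le\bar V$, the function $\varphi_x(w)=\ip{u(x)}{g(w)}$ satisfies $\dist(0,\partial_R\varphi_x(x))\ge\rho$. We write $\Lambda=G/\rho$.
\end{condition}

The condition concerns a single combination of the constraints at each point. \citet{GJ} instead constrain all convex combinations of nearly active inequalities, but only at feasible points.

Suppose that $\{V\le1\}$ is bounded and that the nonsmooth Mangasarian--Fromovitz condition holds. The latter says that $0\notin\sum_iu_i\partial g_i(x)$ for every feasible $x$ and every nonzero normal $u$ to $\cC$ at $g(x)$. Then Condition~\ref{cond:cq} holds for some $\rho,R,\bar V$. Indeed, a limit of counterexamples with $\rho=R=\bar V\to0$ would contradict the upper semicontinuity of $\partial g_i$. By the bound of \citet{Hoffman}, Condition~\ref{cond:cq} also holds with $\bar V=\infty$ for every consistent affine system, even when the Mangasarian--Fromovitz condition fails.

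\section{A Primal-Dual Approach over Directions}

This section describes the algorithm and the two properties on which its analysis rests.

\subsection{Meta-Algorithm}

The inputs are $x_1,\delta,\eps$, a budget $\Delta$, a bound $V_0\ge V(x_1)$, and a positive integer $\ell$. We set
\begin{gather*}
n=\Big\lceil\frac{G^2}{\eps^2}\Big\rceil,\qquad \alpha=\frac{\delta}{2n},\qquad \eta=\frac1{G\sqrt n},\qquad T=n\Big\lceil\frac{2\Delta}{\delta\eps}\Big\rceil,\\
\tau=G\alpha\ell,\qquad p=\ell^{-2},\qquad r=\alpha\min\{n,\ell\},\qquad b_0=\Big\lceil1+\frac{\sigma^2}{\tau^2}\Big\rceil,\qquad b=\lceil pb_0\rceil.
\end{gather*}
The default choice is $\ell=n$, which gives $\tau=G\delta/2$. The rounds $1,\dots,2T$ are divided into consecutive \emph{windows} of $n$ rounds.

The algorithm steers an estimate $y_t$ of $g(x_t)$ toward the set $\cB_t=\cB+B(0,h_t)$, where
\[
\cB=(-\infty,0]^{\mathcal I}\times\prod_{i\in\mathcal J}[-G_ir,\,G_ir],\qquad h_t=V_0\Big[1-\frac{t-1}{T}\Big]_+.
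\]
The allowance $h_t$ removes the initial violation gradually. The band around each equality keeps its multiplier from changing sign appreciably within a window.

Algorithm~\ref{alg:meta} gives the pseudocode of \emph{primal-dual Goldstein search} (\texttt{PD-GS}). The routine $\texttt{VALUE}(x,k)$ averages $k$ value queries at independent uniform points of $B(x,r)$.

\begin{algorithm}[H]
\caption{\texttt{PD-GS}}\label{alg:meta}
\begin{algorithmic}[1]
\State $y_1\gets\texttt{VALUE}(x_1,b_0)$, \ $q\gets0\in\R^d$
\For{$t=1,\dots,2T$}
\State $\lambda_t\gets(y_t-\Pi_{\cB_t}y_t)/\tau$\label{line:dual}
\State $(x_{t+1},q,\widehat D_t)\gets\texttt{PRIMAL}(x_t,q,\lambda_t)$
\State $y_{t+1}\gets y_t+\widehat D_t+p\,(\texttt{VALUE}(x_t,b)-y_t)$\label{line:track}
\EndFor
\State Draw $\bar t$ uniformly from $\{T+1,\dots,2T\}$; let $W$ be its window and $s=\min W$
\State For $t\in W$, let $\lambda'_{t,i}=[\lambda_{t,i}]_+$ if $i\in\mathcal I$ or $y_{s,i}\ge0$, and $\lambda'_{t,i}=-[-\lambda_{t,i}]_+$ otherwise\label{line:sign}
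\State \Return $\bar x=x_{\bar t}$ and $\bar\lambda=\frac1n\sum_{t\in W}\lambda'_t$
\end{algorithmic}
\end{algorithm}

The dual learner accumulates estimates $\widehat D_t$ of the \emph{changes} in the constraints, and value queries supply a small correction (Line~\ref{line:track}). The multipliers are never truncated (Line~\ref{line:dual}). Line~\ref{line:sign} gives each of them a single sign over the output window.

\subsection{Primal Regret Minimizer}

Algorithm~\ref{alg:primal} runs online gradient descent \citep{Zink} over the unit ball of directions, and it is never restarted. Each round moves the iterate by at most $\alpha$. When the multipliers are large, this distance is covered in more steps.

\begin{algorithm}[H]
\caption{$\texttt{PRIMAL}(x,q,\lambda_t)$}\label{alg:primal}
\begin{algorithmic}[1]
\State $k_t\gets\lceil1+\|\lambda_t\|^2\rceil$, \ $\widehat D_t\gets0$
\For{$j=1,\dots,k_t$}
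\State $q_{t,j}\gets q$; draw $\theta\in[0,1]$ and $U\in B(0,r)$ uniformly and independently
\State Query $A_{t,j}$ at $w_{t,j}=x+\theta\frac{\alpha}{k_t}q+U$; let $A^g_{t,j}$ be its last $m$ rows
\State $x\gets x+\frac{\alpha}{k_t}q$, \ $\widehat D_t\gets\widehat D_t+\frac{\alpha}{k_t}A^g_{t,j}q$
\State $v_{t,j}\gets A_{t,j}^\top(1,\lambda_t)$, \ $q\gets\Pi_{B(0,1)}\big(q-\frac{\eta}{k_t}v_{t,j}\big)$
\EndFor
\State \Return $(x,q,\widehat D_t)$
\end{algorithmic}
\end{algorithm}

\subsection{No-Interval Regret Property}

Let $\E_t$ denote expectation given everything that precedes the queries of round $t$.

\begin{theorem}\label{thm:regret}
Let $S_t=k_t^{-2}\sum_j\|v_{t,j}\|^2$. Then $\E_tS_t\le G^2$. Moreover, on every sample path, for all $t_1\le t_2$ and all $\|c\|\le1$,
\[
\sum_{t=t_1}^{t_2}\frac1{k_t}\sum_{j=1}^{k_t}\ip{v_{t,j}}{q_{t,j}-c}\le2G\sqrt n+\frac1{2G\sqrt n}\sum_{t=t_1}^{t_2}S_t.
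\]
\end{theorem}

This has the shape of the interval bound of \citet{Stradi}, without the factor for the range of the losses. We apply it to intervals of length $\ell$ to bound the multipliers, and to intervals of length $n$ to obtain stationarity.

\subsection{Bound on the Lagrange Multipliers}

The analysis needs the following relations among the parameters.

\begin{condition}\label{cond:par}
We have $\eps\le G/2$, $\ell\ge\max\{\sqrt n,\Lambda G/\eps\}$, $R\ge2\tau/G$, $\bar V\ge2V_0+4\tau$, and
\[
\Delta\ge f(x_1)-\inf f+\Lambda V_0+\max\{\tau,G\delta\}.
\]
\end{condition}

For $\ell=n$, the first three relations hold when $\eps\le\rho/2$ and $\delta\le R$. If $x_1$ is feasible, we take $V_0=0$, and then no input depends on $\rho$. Otherwise $\rho$ enters only through the budget $\Delta$.

Let $\I_t$ indicate that $V(x_s)\le\bar V$ for all $s\le t$, and let $\cE=\{\I_{2T}=1\}$. When $\bar V=\infty$, the event $\cE$ is certain.

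\begin{theorem}\label{thm:mult}
Under Conditions~\ref{cond:cq} and~\ref{cond:par}, $\ \sum_{t=1}^{2T}\E[\I_t\|\lambda_t\|^2]\le C\Lambda^2T$.
\end{theorem}

The reason is that a large multiplier is nearly parallel to $u(x_t)$, and remains so for $\ell$ rounds. During these rounds, Condition~\ref{cond:cq} supplies a direction that reduces the violation at rate $\rho$. By Theorem~\ref{thm:regret}, the primal learner does almost as well as this direction. Hence the violation falls, and the multiplier falls with it.

\section{Theoretical Analysis}

Let $N_{\rm grad}$ and $N_{\rm val}$ be the numbers of gradient and value queries made by Algorithm~\ref{alg:meta}.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:main}
Let $\ell=n$, and suppose that Conditions~\ref{cond:cq} and~\ref{cond:par} hold. Then $\Pb(\cE)\ge1-CG\delta\Delta/\bar V^2$, and
\[
\E[\I_\cE\Res_\delta(\bar x,\bar\lambda)]\le C\eps,\qquad
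\E[\I_\cE V(\bar x)]\le C\Lambda G\delta,\qquad
\E[\I_\cE\Comp_\delta(\bar x,\bar\lambda)]\le C\Lambda^2G\delta.
\]
The numbers of queries satisfy
\[
\E[\I_\cE N_{\rm grad}]\le C\,\frac{\Lambda^2G^2\Delta}{\delta\eps^3},\qquad
N_{\rm val}\le C\,\frac{G^2\Delta}{\delta\eps^3}+C\,\frac{\sigma^2}{G^2\delta^2}\Big(1+\frac{\eps\Delta}{G^2\delta}\Big).
\]
\end{theorem}

The first term dominates the bound on $N_{\rm val}$ when $\sigma=\cO(G\delta)$. For fixed $G,\sigma,\Delta$, it also dominates whenever $\delta=\Omega(\eps^2)$. We do not claim that the number of value queries is optimal in other regimes.

\subsubsection{Exact Feasibility}

A smaller $\ell$ reduces the violation. For inequalities, this gives feasible outputs, as required by \citet{GJ}.

\begin{theorem}\label{thm:feas}
Let $\mathcal J=\emptyset$ and $\ell=\lceil n^{3/4}\rceil$. Run Algorithm~\ref{alg:meta} on the tightened constraints $g_i+G\delta\le0$, and suppose that these satisfy Conditions~\ref{cond:cq} and~\ref{cond:par}. Then the bounds of Theorem~\ref{thm:main} on $\Pb(\cE)$, $\Res_\delta$ and $N_{\rm grad}$ hold. For the original constraints,
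\[
\Pb(\cE\text{ holds and }\bar x\text{ is infeasible})\le\frac{C\Lambda^2\eps}{G},\qquad
\E[\I_\cE\Comp_\delta(\bar x,\bar\lambda)]\le C\sqrt m\,\Lambda G\delta.
\]
\end{theorem}

\subsubsection{A Stronger Certificate}

The residual $\Res_\delta$ allows a different convex combination of gradients for each function. A larger $\ell$ slows the multipliers enough that one combination serves for all of them.

\begin{theorem}\label{thm:lag}
Let $\ell=\lceil n^{3/2}\rceil$, so that $\tau=\Theta(G^2\delta/\eps)$, and suppose that Conditions~\ref{cond:cq} and~\ref{cond:par} hold. Then $\Pb(\cE)\ge1-C\tau\Delta/\bar V^2$, and
\[
\E\big[\I_\cE\dist\big(0,\partial_\delta(f+\ip{\bar\lambda}{g})(\bar x)\big)\big]\le C\eps,\quad
\E[\I_\cE V(\bar x)]\le C\Lambda\tau,\quad
\E[\I_\cE\Comp_\delta(\bar x,\bar\lambda)]\le C\Lambda^2\tau.
\]
The bound of Theorem~\ref{thm:main} on $N_{\rm grad}$ also holds.
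\end{theorem}

For fixed problem constants, using the radius $\min\{\delta,\kappa\eps\}$ therefore gives this certificate with violation $\cO(\kappa)$ after $\cO(\delta^{-1}\eps^{-3}+\kappa^{-1}\eps^{-4})$ gradient queries. We do not know whether the second term is necessary.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\rho\le G/2$, $\eps\le G/2000$, $\sigma\ge4G\delta$, and
\[
\frac{128\,\eps\Delta}{\Lambda^2G^2}\le\delta\le\frac{\Delta}{8G}.
\]
Consider any randomized algorithm that makes at most $c_0\Lambda^2G^2\Delta/(\delta\eps^3)$ queries. In some dimension, there is an instance of \eqref{eq:P} with one inequality on which its output satisfies
\[
\Pb\big(\Res_\delta(\bar x,\bar\lambda)\le\eps\ \text{ and }\ V(\bar x)\le\Delta/(4\Lambda)\big)\le\tfrac12.
\]
The instance has a feasible start with $f(x_1)-\inf f=\Delta/2$. It satisfies Condition~\ref{cond:cq} with $\bar V=\infty$ and every $R$.
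\end{theorem}

When $\bar V=\infty$, Markov's inequality turns Theorem~\ref{thm:main} into a guarantee with a fixed query budget and success probability $3/4$. Its violation is below $\Delta/(4\Lambda)$ once $\delta\le\Delta/(C\Lambda^2G)$. In the common range of the two theorems, and when the first term dominates $N_{\rm val}$, the query complexity is therefore $\Theta(\Lambda^2G^2\Delta\,\delta^{-1}\eps^{-3})$.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{Arj} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Boob et~al.(2023)]{Boob} D.~Boob, Q.~Deng, and G.~Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. \emph{Math. Program.}, 2023.
\bibitem[Buzaglo and Kornowski(2026)]{BK} G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
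\bibitem[Castiglioni et~al.(2024)]{CCK} M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning under budget and ROI constraints via weak adaptivity. \emph{ICML}, 2024.
\bibitem[Chen et~al.(2025)]{Chen} X.~Chen, B.~Wang, M.~Yang, Q.~Lin, and T.~Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. \emph{NeurIPS}, 2025.
\bibitem[Clarke(1983)]{Clarke} F.~Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem[Cui et~al.(2026)]{Cui} Y.~Cui, Q.~Shi, X.~Wang, and X.~Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.
\bibitem[Cutkosky et~al.(2023)]{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem[Ding and Yuan(2026)]{DY} Y.~Ding and Y.~Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739, 2026.
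\bibitem[Goldstein(1977)]{Goldstein} A.~Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 1977.
\bibitem[Grimmer and Jia(2023)]{GJ} B.~Grimmer and Z.~Jia. Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690, 2023.
\bibitem[Hoffman(1952)]{Hoffman} A.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem[Kornowski and Shamir(2022)]{KS} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{JMLR}, 2022.
\bibitem[Li et~al.(2026)]{LTY} M.~Li, T.~Tsuchiya, and K.~Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.
\bibitem[Liu and Xu(2025)]{LiuXu} W.~Liu and Y.~Xu. A SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. arXiv:2501.19214, 2025.
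\bibitem[Ma et~al.(2020)]{Ma} R.~Ma, Q.~Lin, and T.~Yang. Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints. \emph{ICML}, 2020.
\bibitem[Ruszczy\'nski(2021)]{Rus} A.~Ruszczy\'nski. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. \emph{SIAM J. Control Optim.}, 2021.
\bibitem[Stradi et~al.(2024)]{Stradi} F.~E. Stradi, A.~Lunghi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Best-of-both-worlds policy optimization for CMDPs with bandit feedback. arXiv preprint, October 2024.
\bibitem[Xiao et~al.(2024)]{Xiao} N.~Xiao, K.~Ding, X.~Hu, and K.-C. Toh. Developing Lagrangian-based methods for nonsmooth nonconvex optimization. arXiv preprint, 2024.
\bibitem[Yu et~al.(2017)]{YNW} H.~Yu, M.~Neely, and X.~Wei. Online convex optimization with stochastic constraints. \emph{NeurIPS}, 2017.
\bibitem[Zhang et~al.(2020)]{Zhang} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
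\bibitem[Zinkevich(2003)]{Zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section*{Appendix}
The proofs are arranged in six parts.
\begin{itemize}
\item Section~\ref{app:not} collects notation and elementary facts.
\item Sections~\ref{app:primal} and~\ref{app:dual} analyze the primal and the dual learner.
\item Section~\ref{app:mult} bounds the multipliers.
\item Section~\ref{app:upper} proves the upper bounds, and Section~\ref{app:lower} proves the lower bound.
\end{itemize}

\section{Additional Notation}\label{app:not}

For $i=0,\dots,m$, let $\tilde g_i(x)=\E g_i(x+U)$ with $U$ uniform in $B(0,r)$. This function is continuously differentiable and $G_i$-Lipschitz. It satisfies $\nabla\tilde g_i(x)=\E\nabla g_i(x+U)$ and $|\tilde g_i-g_i|\le G_ir$. We write $\tilde f=\tilde g_0$, $\tilde g=(\tilde g_1,\dots,\tilde g_m)$ and $\tilde V(x)=\dist(\tilde g(x),\cC)$. Define
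\begin{gather*}
e_t=y_t-\tilde g(x_t),\qquad D_t=\tilde g(x_{t+1})-\tilde g(x_t),\qquad Y_t=\tilde V(x_t)-h_t,\qquad Z_t=[Y_t]_+,\\
L_t=\frac1{k_t}\sum_j\ip{v_{t,j}}{q_{t,j}},\qquad v_t=\frac1{k_t}\sum_jv_{t,j},\qquad
\nabla_t=\frac1{k_t}\sum_j\Big(\nabla f(w_{t,j})+\sum_i\lambda_{t,i}\nabla g_i(w_{t,j})\Big).
\end{gather*}
Each $w_{t,j}$ has a density given the past. Hence, almost surely, these gradients exist and the oracle is unbiased at $w_{t,j}$.

By definition, $Gr\le\tau$ and $p\tau^2=\alpha^2G^2$. Condition~\ref{cond:par} gives
\begin{equation}\label{eq:par}
\frac{\Delta}{\eps}\le\alpha T\le\frac{2\Delta}{\eps},\qquad \ell\le T,\qquad
0\le h_t-h_{t+1}\le\frac{V_0}{T}\le\frac{\alpha\eps}{\Lambda}\le\frac{\tau}{2\Lambda\ell}.
\end{equation}

For a closed convex set $\mathcal K$, the map $P_{\mathcal K}(y)=y-\Pi_{\mathcal K}y$ is $1$-Lipschitz. Comparing coordinates gives $\|P_\cB(y)-P_\cC(y)\|\le Gr\le\tau$. The map $\mathcal S_h(v)=[\|v\|-h]_+\,v/\|v\|$, with $\mathcal S_h(0)=0$, is $1$-Lipschitz in $v$ and in $h$. Since $\cB_t=\cB+B(0,h_t)$ and $\cC\subseteq\cB$,
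\begin{equation}\label{eq:lam}
\tau\lambda_t=\mathcal S_{h_t}(P_\cB(y_t)),\qquad \tau\|\lambda_t\|=[\dist(y_t,\cB)-h_t]_+\le Z_t+\|e_t\|.
\end{equation}

\section{Omitted Proofs for the Primal Algorithm}\label{app:primal}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We have $\|v_{t,j}\|^2\le k_t\|A_{t,j}\|^2$, and $k_t$ is known before round $t$. Thus $\E_tS_t\le G^2$. Let $q^+$ be the direction that follows $q_{t,j}$. Since projection is nonexpansive,
\[
\|q^+-c\|^2\le\|q_{t,j}-c\|^2-\frac{2\eta}{k_t}\ip{v_{t,j}}{q_{t,j}-c}+\frac{\eta^2}{k_t^2}\|v_{t,j}\|^2.
\]
Sum over the steps of the interval, use $\|q_{t_1,1}-c\|\le2$, and divide by $2\eta$.
\end{proof}

Let $\bar A_{t,j}$ be the mean of $A_{t,j}$ given everything before step $(t,j)$. It is the average Jacobian of $(\tilde f,\tilde g)$ along that step. Hence $\|\bar A_{t,j}\|\le G$, and
\begin{equation}\label{eq:ftc}
\tfrac{\alpha}{k_t}\bar A_{t,j}q_{t,j}\ \text{ equals the change of $(\tilde f,\tilde g)$ in step $(t,j)$}.
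\end{equation}

\begin{lemma}\label{lem:unb}
In every round:
\begin{enumerate}
\item[(i)] $\E_t[\widehat D_t-D_t]=0$, and both $\E_t\|\widehat D_t-D_t\|^2$ and $\E_t\|\widehat D_t\|^2$ are at most $p\tau^2$;
\item[(ii)] $\alpha\E_tL_t=\E_t[\tilde f(x_{t+1})-\tilde f(x_t)+\ip{\lambda_t}{D_t}]$;
\item[(iii)] $\E_t[v_t-\nabla_t]=0$ and $\E_t\|v_t-\nabla_t\|^2\le G^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\widehat D_t$ is a sum of $k_t$ terms, each with second moment at most $(\alpha G/k_t)^2$. By \eqref{eq:ftc}, $\widehat D_t-D_t$ is the sum of the corresponding martingale differences. This gives (i). Taking the inner product of \eqref{eq:ftc} with $(1,\lambda_t)$ gives (ii). Finally, $v_t-\nabla_t$ is the average of $k_t$ martingale differences, each with second moment at most $k_tG^2$. This gives (iii).
\end{proof}

\section{Omitted Proofs for the Dual Algorithm}\label{app:dual}

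\begin{lemma}\label{lem:track}
The following hold.
\begin{enumerate}
\item[(i)] $\E\|e_1\|^2\le\tau^2$. For all $t$, $\E\|e_t\|^2\le2\tau^2$ and $\E\|y_{t+1}-y_t\|^2\le12p\tau^2$.
\item[(ii)] For every stopping time $\nu\le2T+1$, $\E\|e_\nu\|^2\le\tau^2+4p\tau^2T$.
\item[(iii)] If $0\le t-s\le n\le\ell$, then $\E\|e_t-e_s\|\le3\tau/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
One sample in $\texttt{VALUE}(x,\cdot)$ has mean $\tilde g(x)$ and variance at most $\sigma^2+G^2r^2\le b_0\tau^2$. So $\E\|e_1\|^2\le\tau^2$. Likewise, $\zeta_t=p(\texttt{VALUE}(x_t,b)-\tilde g(x_t))$ satisfies $\E_t\zeta_t=0$ and $\E_t\|\zeta_t\|^2\le p\tau^2$. Line~\ref{line:track} of Algorithm~\ref{alg:meta} reads
\begin{equation}\label{eq:y}
y_{t+1}-y_t=\widehat D_t+\zeta_t-pe_t,\qquad e_{t+1}=(1-p)e_t+\xi_t,\qquad \xi_t=\widehat D_t-D_t+\zeta_t.
\end{equation}
By Lemma~\ref{lem:unb}(i) and conditional independence, $\E_t\xi_t=0$ and $\E_t\|\xi_t\|^2\le2p\tau^2$. Therefore
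\[
\E_t\|e_{t+1}\|^2\le(1-p)\|e_t\|^2+2p\tau^2.
\]
Induction gives $\E\|e_t\|^2\le2\tau^2$, and optional stopping gives (ii). By \eqref{eq:y}, $\E\|y_{t+1}-y_t\|^2\le3(2p+2p^2)\tau^2$, which completes (i). For (iii), write $e_t-e_s=\sum_{i=s}^{t-1}(\xi_i-pe_i)$. Its expected norm is at most $(\sqrt{2np}+\sqrt2\,np)\tau$, and $np\le1/n$.
\end{proof}

Summed over an interval, the next inequality bounds the dual regret against the zero multiplier.

\begin{lemma}\label{lem:dual}
Under Condition~\ref{cond:par},
\[
\frac\tau2\big(\|\lambda_{t+1}\|^2-\|\lambda_t\|^2\big)\le\ip{\lambda_t}{y_{t+1}-y_t}+\frac{\alpha\eps}{\Lambda}\|\lambda_t\|+\frac{\|y_{t+1}-y_t\|^2}{\tau}+p\tau.
\]
\end{lemma}

\begin{proof}
Let $a=y_{t+1}-y_t$ and $h=h_t-h_{t+1}$. By \eqref{eq:lam},
\[
\tau\|\lambda_{t+1}\|\le\dist(y_{t+1},\cB_t)+h\le\|y_{t+1}-\Pi_{\cB_t}y_t\|+h=\|\tau\lambda_t+a\|+h.
\]
The square of the right-hand side is at most $\tau^2\|\lambda_t\|^2+2\tau\ip{\lambda_t}{a}+2\tau h\|\lambda_t\|+2\|a\|^2+2h^2$. Divide by $2\tau$, and use $h\le\alpha\eps/\Lambda$ and $h^2\le p\tau^2$ from \eqref{eq:par}.
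\end{proof}

\section{Analysis of the Lagrange Multipliers}\label{app:mult}

Conditions~\ref{cond:cq} and~\ref{cond:par} are in force in this section and the next. For the analysis, we let the recursion continue past round $2T$. By \eqref{eq:par},
\begin{equation}\label{eq:inc}
\|\tilde g(x_t)-\tilde g(x_s)\|\le\tau,\qquad h_s-h_t\le\frac{\tau}{2\Lambda},\qquad|Y_t-Y_s|\le2\tau\qquad(s\le t\le s+\ell).
\end{equation}

\begin{lemma}\label{lem:drift}
Let $\bar e_s=\frac1\ell\sum_{t=s}^{s+\ell-1}\E_s\|e_t\|$ and $Q_s=14\tau+2\bar e_s$. If $\I_s=1$ and $Z_s>0$, then
\[
\E_s[Y_{s+\ell}-Y_s]\le-\frac{\tau}{2\Lambda}+\frac{\tau Q_s}{Z_s}.
\]
\end{lemma}

\begin{proof}
If $Z_s\le\tau$, the right-hand side exceeds $2\tau$, so \eqref{eq:inc} suffices. Suppose that $Z_s>\tau$. Then $V(x_s)\ge\tilde V(x_s)-\tau>0$. Put
\[
\tilde u=\frac{P_\cC(\tilde g(x_s))}{\tilde V(x_s)},\qquad \gamma=\frac{Z_s}{\tau},\qquad H_{t,j}=\bar A_{t,j}^\top(0,\tilde u),\qquad D=\tilde g(x_{s+\ell})-\tilde g(x_s).
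\]
Below, $t$ ranges over $s,\dots,s+\ell-1$.

\emph{The comparator.} By Condition~\ref{cond:cq} and separation, some unit vector $c$ satisfies $\ip vc\le-\rho$ for all $v\in\partial_R\varphi_{x_s}(x_s)$. Every $w_{t,j}$ lies within $\alpha\ell+r\le R$ of $x_s$. Therefore $\ip{\bar A_{t,j}^\top(0,u(x_s))}{c}\le-\rho$. Also,
\[
\|u(x_s)-\tilde u\|\le\frac{2\|g(x_s)-\tilde g(x_s)\|}{\tilde V(x_s)}\le\frac{2\tau}{Z_s}.
\]
Since $\alpha\ell=\tau/G$, it follows that
\begin{equation}\label{eq:comp}
\sum_{t,j}\frac{\alpha}{k_t}\ip{H_{t,j}}{c}\le-\frac\tau\Lambda+\frac{2\tau^2}{Z_s}.
\end{equation}

\emph{Alignment of the multipliers.} We have $\tau\gamma\tilde u=\mathcal S_{h_s}(P_\cC(\tilde g(x_s)))$. By \eqref{eq:lam} and \eqref{eq:inc},
\[
\tau\|\lambda_t-\gamma\tilde u\|\le(h_s-h_t)+\|P_\cB(y_t)-P_\cC(y_t)\|+\|y_t-\tilde g(x_s)\|\le3\tau+\|e_t\|.
\]
So the conditional mean $\bar A_{t,j}^\top(1,\lambda_t)$ of $v_{t,j}$ is within $G(4+\|e_t\|/\tau)$ of $\gamma H_{t,j}$.

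\emph{Interval regret.} Multiply the inequality of Theorem~\ref{thm:regret} by $\alpha$ and apply $\E_s$. The right-hand side is at most $2\alpha G\sqrt n+\tau/(2\sqrt n)\le3\tau$, because $\ell\ge\sqrt n$. Using the alignment and $\|q_{t,j}-c\|\le2$, we get
\[
\gamma\,\E_s\sum_{t,j}\frac{\alpha}{k_t}\ip{H_{t,j}}{q_{t,j}-c}\le3\tau+2\alpha G\sum_t\Big(4+\frac{\E_s\|e_t\|}{\tau}\Big)=11\tau+2\bar e_s.
\]
By \eqref{eq:ftc}, $\sum_{t,j}\frac{\alpha}{k_t}\ip{H_{t,j}}{q_{t,j}}=\ip{\tilde u}{D}$. Together with \eqref{eq:comp}, this gives
\begin{equation}\label{eq:lin}
\E_s\ip{\tilde u}{D}\le-\frac\tau\Lambda+\frac{\tau(13\tau+2\bar e_s)}{Z_s}.
\end{equation}

\emph{Conclusion.} Write $a=\tilde V(x_s)\ge Z_s$ and $a'=\tilde V(x_{s+\ell})$. Then $a'\le\|\tilde g(x_{s+\ell})-\Pi_\cC\tilde g(x_s)\|=\|a\tilde u+D\|$, so
\[
a'-a\le\frac{a'^2-a^2}{2a}\le\ip{\tilde u}{D}+\frac{\tau^2}{2Z_s}.
\]
Add $h_s-h_{s+\ell}\le\tau/(2\Lambda)$ and apply \eqref{eq:lin}.
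\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Taylor's theorem gives $[y+a]_+^3\le[y]_+^3+3[y]_+^2a+3([y]_++|a|)a^2$ for all real $y,a$. On $\{\I_s=1\}$, Lemma~\ref{lem:drift} and \eqref{eq:inc} therefore give
\begin{align*}
\E_sZ_{s+\ell}^3&\le Z_s^3-\frac{3\tau}{2\Lambda}Z_s^2+3\tau Q_sZ_s+12\tau^2(Z_s+2\tau)\\
&\le Z_s^3-\frac\tau\Lambda Z_s^2+8\Lambda\tau Q_s^2+24\tau^3.
\end{align*}
The second line uses $12\tau\le Q_s$ and $4\tau Q_sZ_s\le\frac{\tau}{2\Lambda}Z_s^2+8\Lambda\tau Q_s^2$. By Lemma~\ref{lem:track}(i), $\E Q_s^2\le(14+2\sqrt2)^2\tau^2$. Since $\I_{s+\ell}\le\I_s$,
\[
\frac\tau\Lambda\E[\I_sZ_s^2]\le\E[\I_sZ_s^3]-\E[\I_{s+\ell}Z_{s+\ell}^3]+2300\Lambda\tau^3.
\]
We have $Y_1\le\tau$, so $Z_s\le3\tau$ for $s\le\ell$. Summing over $s\le2T$ and using $\ell\le T$ gives
\begin{equation}\label{eq:Z}
\sum_{s=1}^{2T}\E[\I_sZ_s^2]\le5000\Lambda^2\tau^2T.
\end{equation}
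The theorem follows from \eqref{eq:lam} and Lemma~\ref{lem:track}(i).
\end{proof}

\section{Analysis of the Output}\label{app:upper}

Let $\nu$ be the first $t\le2T$ with $V(x_t)>\bar V$, and let $\nu=2T+1$ if there is none. Thus $\I_t=\I\{t<\nu\}$ for $t\le2T$.

\begin{lemma}\label{lem:pot}
With the sum ranging over all windows,
\[
\frac\tau2\E\|\lambda_\nu\|^2+\alpha\sum_W\E\Big\|\sum_{t\in W}\I_tv_t\Big\|\le C\Delta.
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\tilde f(x_t)+\frac\tau2\|\lambda_t\|^2$. Lemmas~\ref{lem:unb}, \ref{lem:track}(i) and~\ref{lem:dual}, together with \eqref{eq:y}, give
\[
\E[\I_t(\Phi_{t+1}-\Phi_t)]\le\alpha\E[\I_tL_t]+\E\Big[\I_t\|\lambda_t\|\Big(p\|e_t\|+\frac{\alpha\eps}{\Lambda}\Big)\Big]+13p\tau.
\]
Sum over $t\le2T$. The left-hand side becomes $\E[\Phi_\nu-\Phi_1]$. By Cauchy--Schwarz and Theorem~\ref{thm:mult}, the last two terms contribute at most $CT(\Lambda p\tau+\alpha\eps)$. This is at most $C\Delta$, because $\Lambda p\tau=\alpha\Lambda G/\ell\le\alpha\eps$.

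In a window $W$, the rounds with $\I_t=1$ form an interval. Theorem~\ref{thm:regret} holds on every path, so we may choose $c$ opposite to $\sum_{t\in W}\I_tv_t$. This gives
\[
\E\sum_{t\in W}\I_tL_t\le-\E\Big\|\sum_{t\in W}\I_tv_t\Big\|+\tfrac52G\sqrt n.
\]
Since $G\sqrt n\le n\eps$, the last term contributes at most $5\alpha T\eps\le10\Delta$ in total.

Finally, $\tau\|\lambda_1\|\le\tau+\|e_1\|$ by \eqref{eq:lam}, so $\E\Phi_1\le f(x_1)+3\tau$. Also $\Phi_\nu\ge\inf f+\frac\tau2\|\lambda_\nu\|^2$. Rearranging proves the claim.
\end{proof}

\begin{lemma}\label{lem:master}
Suppose that $\ell\ge n$ or $\mathcal J=\emptyset$. Then
\begin{gather*}
\Pb(\cE^c)\le C\tau\Delta/\bar V^2,\qquad \E[\I_\cE N_{\rm grad}]\le C\Lambda^2T,\qquad \E[\I_\cE V(\bar x)^2]\le C\Lambda^2\tau^2,\\
\E[\I_\cE\Comp_\delta(\bar x,\bar\lambda)]\le C(\Lambda^2\tau+\Lambda G\delta),\qquad \E[\I_\cE\Res_\delta(\bar x,\bar\lambda)]\le C\eps.
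\end{gather*}
\end{lemma}

\begin{proof}
\emph{Probability of $\cE$.} On $\cE^c$, \eqref{eq:lam} gives
\[
\tau\|\lambda_\nu\|+\|e_\nu\|\ge V(x_\nu)-2\tau-V_0\ge\bar V/2.
\]
By Lemma~\ref{lem:pot}, $\tau^2\E\|\lambda_\nu\|^2\le C\tau\Delta$. Since $p\tau^2T=\tau G\alpha T/\ell\le2\tau\Delta$, Lemma~\ref{lem:track}(ii) gives $\E\|e_\nu\|^2\le C\tau\Delta$. Now apply Markov's inequality.

\emph{Queries and violation.} On $\cE$ we have $N_{\rm grad}\le\sum_t\I_t(2+\|\lambda_t\|^2)$, so Theorem~\ref{thm:mult} applies. For $t>T$ we have $h_t=0$, hence $V(x_t)\le Z_t+\tau$, and \eqref{eq:Z} applies.

\emph{Complementarity.} The iterate travels at most $n\alpha=\delta/2$ during the output window $W$. If $t\in W$, $i\in\mathcal I$ and $\lambda_{t,i}>0$, then $y_{t,i}=\tau\lambda_{t,i}$. In that case $|g_i(w)|\le\tau\lambda_{t,i}+|e_{t,i}|+2G_i\delta$ for all $w\in B(\bar x,\delta)$. Therefore
\[
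\Comp_\delta(\bar x,\bar\lambda)\le\frac1n\sum_{t\in W}\|\lambda_t\|\big(\tau\|\lambda_t\|+\|e_t\|+2G\delta\big).
\]
The window $W$ is uniform among the last $T/n$ windows and independent of the run. The bound follows from Theorem~\ref{thm:mult} and Cauchy--Schwarz.

\emph{Residual.} Let $\bar\nabla=\frac1n\sum_{t\in W}\nabla_t$. Lemmas~\ref{lem:pot} and~\ref{lem:unb}(iii) give
\begin{equation}\label{eq:grad}
\E[\I_\cE\|\bar\nabla\|]\le\E\Big\|\frac1n\sum_{t\in W}\I_tv_t\Big\|+\E\Big\|\frac1n\sum_{t\in W}\I_t(v_t-\nabla_t)\Big\|\le\frac{C\Delta}{\alpha T}+\frac{G}{\sqrt n}\le C\eps.
\end{equation}
Define $\bar\nabla'$ in the same way, with $\lambda'_t$ in place of $\lambda_t$. All gradient queries of $W$ lie in $B(\bar x,\delta)$. For each $i$, the numbers $\lambda'_{t,i}$, $t\in W$, have a common sign. Hence $\bar\nabla'\in\partial_\delta f(\bar x)+\sum_i\bar\lambda_i\partial_\delta g_i(\bar x)$.

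If $\mathcal J=\emptyset$, then $\bar\nabla'=\bar\nabla$ and we are done. Otherwise $\ell\ge n$, so $r=n\alpha$. Let $s=\min W$, and take $i\in\mathcal J$ with $y_{s,i}\ge0$. For $t\in W$ we have $y_{t,i}\ge-G_ir-|e_{t,i}-e_{s,i}|$, and thus
\[
\tau|\lambda_{t,i}-\lambda'_{t,i}|=[-y_{t,i}-G_ir]_+\le|e_{t,i}-e_{s,i}|.
\]
The case $y_{s,i}<0$ is symmetric. By Lemma~\ref{lem:track}(iii),
\begin{equation}\label{eq:sign}
\E\|\lambda_t-\lambda'_t\|\le3/\sqrt n.
\end{equation}
So $\E\|\bar\nabla-\bar\nabla'\|\le3G/\sqrt n\le3\eps$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:master} with $\tau=G\delta/2$ and $T\le4n\Delta/(\delta\eps)\le8G^2\Delta/(\delta\eps^3)$. For the value queries,
\[
N_{\rm val}=b_0+2Tb\le2T+b_0(1+2T/n^2),\qquad T/n^2\le4\eps\Delta/(G^2\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
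Apply Lemma~\ref{lem:master} to the tightened problem. Here $\tau\le G\delta n^{-1/4}\le\delta\sqrt{G\eps}$. If $\bar x$ violates an original constraint, its tightened violation exceeds $G\delta$. By Markov's inequality, this happens together with $\cE$ with probability at most $C\Lambda^2\tau^2/(G\delta)^2\le C\Lambda^2\eps/G$.

Next, $\Lambda G/\eps\le\ell\le4(G/\eps)^{3/2}$ implies $\Lambda\tau\le4G\delta$. So the complementarity bound for the tightened problem is $C\Lambda G\delta$. Returning to the original constraints adds at most $\sqrt m\,G\delta\|\bar\lambda\|$, and $\E[\I_\cE\|\bar\lambda\|]\le C\Lambda$ by Theorem~\ref{thm:mult}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lag}]
By Lemma~\ref{lem:master}, only the stationarity bound remains. For $t\in W$ and $s=\min W$,
\[
\E\|\lambda_t-\lambda_s\|\le\frac{\E\|y_t-y_s\|}{\tau}\le\frac n\ell+\frac3{\sqrt n}\le\frac4{\sqrt n}.
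\]
With \eqref{eq:sign}, this gives $\E\|\bar\lambda-\lambda_t\|\le11/\sqrt n$. Replacing every $\lambda_t$ in $\bar\nabla$ by $\bar\lambda$ yields an element of $\partial_\delta(f+\ip{\bar\lambda}{g})(\bar x)$. Its expected distance from $\bar\nabla$ is at most $11\eps$, so \eqref{eq:grad} finishes the proof.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}

We first build an unconstrained function. Write $x=(x^1,\dots,x^K)$ with $x^j\in\R^M$. Let $\omega_1,\dots,\omega_K$ be independent and uniform among the standard basis vectors of $\R^M$. Put $\varrho_j(x)=\|x^j-\omega_j\|$, $\varrho_0=0$ and $\chi(a)=\min\{1,[2-4a]_+\}$. Define
\[
F=\psi+\sum_{j=1}^K\phi_j,\qquad \psi(x)=\sum_{j=1}^K[\|x^j\|-1]_+,\qquad \phi_j=-\chi(\varrho_{j-1})\,[4-\varrho_j]_+.
\]
Then $F\ge-4K$ and $F(0)\le0$. Each $\phi_j$ takes values in $[-4,0]$ and is $17$-Lipschitz. Each block of $\nabla F$ has norm at most $18$, so $F$ is $18\sqrt K$-Lipschitz.

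\begin{lemma}\label{lem:chain}
If $\varrho_K(x)>1/8$, then $\dist(0,\partial_{1/32}F(x))\ge1/4$.
\end{lemma}

\begin{proof}
Let $j$ be the first index with $a:=\varrho_j(x)>1/8$. Let $c$ equal $(\omega_j-x^j)/a$ in block $j$ and zero elsewhere. Put $\beta=1/30$. Clarke subgradients are convex combinations of limits of gradients taken outside any given null set \citep[Theorem~2.5.1]{Clarke}. So it suffices to prove $\ip{\nabla F(w)}{c}\le-1/4$ for almost every $w\in B(x,\beta)$.

On this ball, $\varrho_{j-1}<1/4$ and hence $\chi(\varrho_{j-1})=1$. The sum $\sum_i\phi_i$ depends on block $j$ only through $\varrho_j$. It is nondecreasing in $\varrho_j$, with slope at least $1$ when $\varrho_j<4$. Moreover,
\[
\ip{\nabla\varrho_j(w)}{c}\le-\frac{a-\beta}{a+\beta}\le-\frac{11}{19},\qquad
\ip{\nabla\psi(w)}{c}\le\frac{1-\|w^j\|+\beta}{a}\,\I\{\|w^j\|>1\}.
\]
If $a\le3$, the total is at most $-\frac{11}{19}+8\beta<-\frac14$. If $a>3$, then $\|w^j\|\ge a-1-\beta>1$, and the total is at most $(2+2\beta-a)/a<-\frac14$.
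\end{proof}

We now define an oracle for $F$ with a parameter $\pi\in(0,1]$. Let $J(x)=\max\{j\ge0:\varrho_j(x)<1/2\}$ and $\phi_{K+1}=0$. At a query $x$, the oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$ and returns the value and the gradient of
\begin{equation}\label{eq:oracle}
\psi+\sum_{j\le J}\phi_j+\frac{\xi}{\pi}\,\phi_{J+1},\qquad J=J(x).
\end{equation}
Gradients are taken term by term, with zero used for a term that is not differentiable at $x$. For $j>J+1$, the term $\phi_j$ attains its maximum $0$ at $x$, so its value and gradient vanish. The oracle is therefore unbiased, almost everywhere in the case of gradients. Its gradient has second moment at most $324K+289/\pi$, and its value has variance at most $16/\pi$.

\begin{lemma}\label{lem:info}
Let $N\le K/(4\pi)$ and $M\ge4(N+1)K$. After $N$ queries, any algorithm outputs a point with $\varrho_K<1/2$ with probability at most $1/2$.
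\end{lemma}

\begin{proof}
Treat the output as query $N+1$, and let $n_t=\sum_{i<t}\xi_i$. Consider a modified run in which query $t$ is answered by \eqref{eq:oracle}, with the maximum defining $J$ restricted to $j\le n_t$. That answer depends only on those $\omega_j$ with $j\le n_{t+1}$.

Condition on all the $\xi_i$ and on the algorithm's randomness. In the modified run, query $t$ is independent of every $\omega_j$ with $j>n_t$. The open balls of radius $1/2$ around the basis vectors are disjoint, so this query has $\varrho_j<1/2$ with probability at most $1/M$. By a union bound, with probability at least $3/4$ this happens for no $t\le N+1$ and no $j>n_t$.

On that event the two runs coincide, and the output can have $\varrho_K<1/2$ only if $n_{N+1}\ge K$. By Markov's inequality, the latter has probability at most $N\pi/K\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
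Set
\[
K=\Big\lfloor\frac{\Delta}{6144\,\delta\eps}\Big\rfloor\ge2,\qquad \pi=\Big(\frac{816\,\eps}{\Lambda G}\Big)^2\le1,\qquad \bar F(x)=384\,\delta\eps\,F\Big(\frac{x}{32\delta}\Big).
\]
Then $\bar F\ge-\Delta/4$. On points $(x,z)\in\R^{KM}\times\R$, define
\[
f(x,z)=\max\Big\{\frac{Gz}{2},-\frac\Delta2\Big\},\qquad g(x,z)=\frac2\Lambda\Big(\bar F(x)-\frac{Gz}{2}\Big).
\]

\emph{The instance is admissible.} The origin is feasible, and $f(0)-\inf f=\Delta/2$. Every subgradient of $g$ has last coordinate $-\rho$, so Condition~\ref{cond:cq} holds. We answer queries about $f$ exactly, and queries about $g$ through \eqref{eq:oracle}. The hypotheses make each of the four terms below at most $G^2/4$:
\[
\E\|A\|^2\le\frac{G^2}{4}+\rho^2+\Big(\frac{24\eps}{\Lambda}\Big)^2\,324K+\Big(\frac{24\eps}{\Lambda}\Big)^2\frac{289}{\pi}\le G^2.
\]
The first three terms also bound $G_0^2+G_1^2$. The value variance is at most $(768\,\delta\eps/\Lambda)^2\cdot16/\pi\le16G^2\delta^2\le\sigma^2$.

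\emph{A successful output completes the chain.} Suppose that $V(x,z)\le\Delta/(4\Lambda)$. Then $Gz/2\ge-3\Delta/8$. Since $G\delta\le\Delta/8$, it follows that $\partial_\delta f(x,z)=\{(0,G/2)\}$. With $\theta=2\lambda/\Lambda$, every element of $\partial_\delta f(x,z)+\lambda\partial_\delta g(x,z)$ has the form
\[
\big(\theta v,\ \tfrac G2(1-\theta)\big),\qquad v\in\partial_\delta\bar F(x).
\]
If such an element has norm at most $\eps$, then $\theta\ge1/2$ and $\|v\|\le2\eps$. Now $\partial_\delta\bar F(x)=12\eps\,\partial_{1/32}F(x/(32\delta))$, so Lemma~\ref{lem:chain} forces $\varrho_K(x/(32\delta))\le1/8$.

By Lemma~\ref{lem:info}, with $M$ large enough, this has probability at most $1/2$ for any algorithm that makes at most $K/(4\pi)$ queries. The probability averages over $\omega_1,\dots,\omega_K$, so the bound also holds for some fixed choice of them. Finally, $K/(4\pi)\ge c_0\Lambda^2G^2\Delta/(\delta\eps^3)$.
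\end{proof}

\end{document}
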